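\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\A{{\mathcal{A}}}
\def\M{{\mathcal{M}}}
\def\X{{\mathcal{X}}}
\def\one{{\mathbf{1}}}
\def\out{{\mathrm{out}}}
\def\dec{{\mathrm{dec}}}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Vapnik-Chervonenkis Dimension of Axis-Parallel Cuts with Several Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An axis-parallel cut of degree $k$ splits one coordinate of $\R^d$ at up to $k$ thresholds. For $k=1$, its Vapnik-Chervonenkis dimension is obtained exactly by counting balanced labellings.\\
We show that, for fixed $k$ and large $d$, the same count is off by at most one. If $k$ is odd or $k=2$ (slabs), it is exact for all $d$ outside a set of density zero. For these $k$, we prove that the subsets of an $n$-set can be covered by an asymptotically optimal number of linear orders, each cut at $k$ places.
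\end{abstract}

\end{frontmatter}

\section{Introduction}

The Vapnik-Chervonenkis dimension (VC dimension) \cite{VC} determines how many observations are needed to learn with a set of classifiers. When it equals $V$, the minimax excess risk from $n\geq V$ observations is of order $\sqrt{V/n}$ \cite{DGL}. Classification trees \cite{CART} and one-attribute rules \cite{Holte} are built from cuts that look at a single coordinate, and this coordinate is often split at several thresholds \cite{FI}. We consider the \emph{axis-parallel cuts of degree $k$},
$$\A_{d,k}=\left\{\{x\in\R^d \ ;\ p(x^i)\leq 0\}\ ;\ 1\leq i\leq d,\ p \mbox{ a monic polynomial of degree } k\right\}.$$
They are half-spaces for $k=1$ and slabs for $k=2$.

Gey \cite{Gey} showed that $VC(\A_{d,1})$ is the largest $n$ with $\binom{n}{\lfloor n/2\rfloor}\leq d$. In other words, the number of balanced labellings is the only obstacle to shattering. Leboeuf, LeBlanc and Marchand \cite{LLM} obtained the same formula, with $2d$ in place of $d$, for decision stumps. Both results concern one threshold, for which the traces form chains.

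With more thresholds, the published bounds that we know of already differ in the second term. For slabs of fixed width, Gillibert, Lachmann and M\"ullner \cite{GLM} give bounds $\log_2d$ and $\log_2 d+2\log_2\log_2d+1$. For $\A_{d,k}$, Sauer's lemma gives at most $\log_2d+k\log_2\log_2d+O(1)$. Products of chains, used for $k=2$ by Lipski \cite{Lipski} in a storage problem, give at least $\log_2d+\frac k2\log_2\log_2 d-O(1)$.

We show that, for every fixed $k$ and large $d$, the count of balanced labellings gives the VC dimension within one. When $k$ is odd or $k=2$, it gives the exact value for almost all $d$. We do not prove exactness for almost all $d$ when $k\geq4$ is even.

\section{Reminder about VC Dimension and Coverings}

\begin{definition}[{\bf Vapnik-Chervonenkis Dimension}]
A class $\A$ \emph{shatters} a finite set $E$ if every subset of $E$ is of the form $E\cap A$ with $A\in\A$. The supremum of the sizes of shattered sets is denoted by $VC(\A)$.
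\end{definition}

A subset of a finite ordered set is a \emph{pattern} if its indicator sequence, followed by a $0$, changes value at most $k$ times. Each coordinate orders the points of a sample. The traces of the cuts along this coordinate are the patterns of that order, and ties can only remove traces. Let $d_k(n)$ be the least number of linear orders on $n$ letters such that every subset is a pattern in one of them. Then
\begin{equation}\label{eq:vc}
VC(\A_{d,k})=\max\{n\ ;\ d_k(n)\leq d\}.
\end{equation}

We need four general tools. Below, $\|\cdot\|$ is the $L^1$ norm of measures, and $(x)_j=x(x-1)\cdots(x-j+1)$, so that $(x)_j\geq(x/e)^j$ for integers $j\leq x$. The first tool uses the idea of min-wise hashing \cite{Broder}.

\begin{lemma}\label{lem:order}
Consider a finite family of sets, called \emph{bundles}, each written as a union of \emph{pieces}. Call a piece \emph{heavy} if it is contained in at least $\Lambda$ bundles. There is a random selection of pieces, each selected with probability at most $1/\Lambda$, which covers every point that lies in some piece and only in heavy pieces.
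\end{lemma}

\begin{proof}
Order the bundles at random. Select a heavy piece if its own bundle comes first among those containing it. A point as in the statement is covered by a piece of the first bundle that contains the point.
\end{proof}

The second tool is a form of the R\"odl nibble \cite{Rodl,Kahn}. In a hypergraph with weighted edges, the degree of a vertex and the codegree of a pair are the total weights of the edges containing them. To \emph{trim} a vertex $v$ by a factor $f\geq1$ is to replace each edge $e\ni v$ by two copies: $e$, with a fraction $1/f$ of the weight, and $e\setminus\{v\}$, with the rest. The other degrees do not change and no codegree increases. Selecting a copy means selecting the original edge.

\begin{lemma}\label{lem:nibble}
For all $I\geq1$ and $\eta>0$ there is $\alpha>0$ with the following property. Suppose that a finite hypergraph with weights $\varphi$ has edges of size at most $I$, degrees at most $1$ and codegrees at most $\alpha$. Then some random set of edges contains each $e$ with probability at most $\varphi(e)$ and covers each $v$ with probability at least $\deg v-\eta$.
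\end{lemma}

\begin{proof}
Fix a small $\vartheta>0$ and perform $j=\lceil\vartheta^{-3/2}\rceil$ rounds. In a round, select each $e$ independently with probability $1-\exp(-\vartheta\varphi(e))$. An edge \emph{survives} if none of its vertices gets covered. Give $e$ the new weight $(1-\vartheta)\varphi(e)\one_{e\text{ survives}}/\Pr(e\text{ survives})$, and trim the degrees to at most $1$. Expected weights are multiplied by $1-\vartheta$ in each round, which gives the first claim. Codegrees are multiplied by at most $e^I$.

Condition on $v$ staying uncovered in a round. Before trimming, its new degree has mean $(1-\vartheta)e^{\vartheta\deg v}\deg v\leq1$. Two edges through $v$ both survive with probability $e^{\vartheta\varphi'}$ times the product of their survival probabilities, where $\varphi'$ is the weight of the edges that meet both and avoid $v$. We have $\varphi'\leq I^2\alpha$ if they share only $v$, and the other pairs have total weight at most $I\alpha$. So the variance is at most $e^{I^2\alpha}-1+I\alpha e^I$, which tends to $0$ with $\alpha$.

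Since $e^{-\vartheta x}-(1-\vartheta)x\leq1-x+\vartheta^2/2$ on $[0,1]$, the mean of $\one_{v\text{ uncovered}}(1-\deg v)$ grows by at most $\vartheta^2$ per round when $\alpha$ is small. The final degree has mean at most $(1-\vartheta)^j$. Thus $v$ stays uncovered with probability at most $1-\deg v+j\vartheta^2+(1-\vartheta)^j$.
\end{proof}

\begin{lemma}\label{lem:glue}
For all $I\geq1$ and $\eta>0$ there is $\alpha>0$ with the following property. Let $0<q\leq1$, and let $\xi=(\xi_1,\ldots,\xi_I)$ be a random tuple of distinct elements of a finite set $\X$, with
$$\Pr(\xi_j=x'\mid\xi_i=x)\leq\alpha q^I\qquad(i\neq j).$$
Let $B_{i,x}$ be events of probability at most $q$ such that the families $(B_{i,x})_i$, $x\in\X$, are independent. Then there is a random set $\mathcal F$ of tuples with $\Pr(e\in\mathcal F)\leq q|\X|\Pr(\xi=e)$ for all $e$ and, for each $i$,
$$\E\,\big|\{x\ ;\ B_{i,x}\mbox{ holds and no }e\in\mathcal F\mbox{ has }e_i=x\}\big|\leq q|\X|\left(\eta+\|\mathrm{Law}(\xi_i)-\mathrm{Unif}\|\right).$$
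\end{lemma}

\begin{proof}
Using independent coins, enlarge each event to probability $q$. Give the edge $\{(i,e_i)\ ;\ i\leq I\}$ the weight $q^{1-I}|\X|\Pr(\xi=e)$ if all $B_{i,e_i}$ hold, and $0$ otherwise. Its expected weight is $q|\X|\Pr(\xi=e)$.

Put $f=|\X|\Pr(\xi_i=x)$. The codegrees at $(i,x)$ are at most $\alpha f$. Given $B_{i,x}$, the degree of $(i,x)$ has mean $f$. Its variance is at most $I^2\alpha f^2$, because two independent tuples with $\xi_i=x$ share another element with probability at most $I^2\alpha q^I$. Trim $(i,x)$ by $\max(1,f)$, and then to degree at most $1$. The conditional mean of its degree is now at least $\min(1,f)-I\sqrt\alpha$. Apply Lemma \ref{lem:nibble} and sum over $x$.
\end{proof}

The last tool is a private simultaneous messages protocol in the sense of Feige, Kilian and Naor \cite{FKN}.

\begin{lemma}\label{lem:psm}
Let $\mathcal I$ and $\Sigma$ be finite abelian groups. There are a finite set $\M_0$ and a map $\out:\M_0^k\to\Sigma$, with fibres of equal size, such that the following holds. For every $F:\mathcal I^k\to\Sigma$ there are jointly random maps $a_1,\ldots,a_k:\mathcal I\to\M_0$ such that, for each $x\in\mathcal I^k$, the tuple $(a_i(x_i))_i$ is uniform on $\out^{-1}(F(x))$ and each proper subtuple is uniform.
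\end{lemma}

\begin{proof}
Draw $x'\in\mathcal I^k$ uniformly. Draw $F_1,\ldots,F_k:\mathcal I^k\to\Sigma$ uniformly subject to $\sum_iF_i=F(\cdot-x')$. Let $a_i(x_i)$ consist of $z_i=x_i+x_i'$ and the values of $F_i$ at the points whose $i$th coordinate is $z_i$. Put $\out=\sum_iF_i(z)$. The claims hold because $z$ is the only point at which all $k$ summands are revealed.
\end{proof}

\section{VC Dimension of axis-parallel cuts of degree $k$}

We give a formula for the VC dimension and an explicit approximation of it. Let $W_n=\binom n{\lfloor n/2\rfloor}$, and let $M_k(n)$ be the number of patterns of size $\lfloor n/2\rfloor$ in an order on $n$ letters. Counting runs gives, for $n\geq2$,
$$M_k(n)=\sum_{j=1}^k\binom{\lfloor n/2\rfloor-1}{\lceil j/2\rceil-1}\binom{\lceil n/2\rceil}{\lfloor j/2\rfloor}\sim\mu_kn^{k-1},\qquad\mu_k=\frac{2^{1-k}}{\lfloor (k-1)/2\rfloor!\,\lfloor k/2\rfloor!}.$$

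\begin{theorem}\label{th:vc}
Fix $k\geq1$, and let $N_k(d)=\max\{n\ ;\ W_n\leq d\,M_k(n)\}$. For all large $d$,
$$N_k(d)-1\leq VC(\A_{d,k})\leq N_k(d).$$
If $k$ is odd or $k=2$, then $VC(\A_{d,k})=N_k(d)$ for all $d$ outside a set of natural density zero. For these $k$, as $d\to\infty$,
$$VC(\A_{d,k})=\left\lfloor\log_2d+\left(k-\tfrac12\right)\log_2\log_2d+\log_2\left(\mu_k\sqrt{\pi/2}\right)+o(1)\right\rfloor.$$
\end{theorem}

\noindent{\bf Remark}: We have $M_1(n)=1$, which gives the formula of \cite{Gey}. For slabs, $M_2(n)=\lceil n/2\rceil+1$.\\

Theorem \ref{th:vc} follows from a covering theorem. Let $k\geq2$. For $t=(t_1<\cdots<t_k)$ in $(0,1)^k$, let $A(t)$ be the set of $x\in[0,1]$ lying to the left of an odd number of the $t_i$. Its length is $|A(t)|=\sum_is_it_i$, where $s_i=(-1)^{k-i}$. On the section $|A(t)|=1/2+s$, let $\nu_s$ be Lebesgue measure in any $k-1$ of the coordinates. The section $s=0$ is a product of two simplices, of total mass $\mu_k$. Put
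$$\theta_k=\max_{0\leq x\leq1}\ \nu_0\{t\ ;\ x\in A(t)\}/\mu_k.$$
The function maximized is continuous, has mean $1/2$ and vanishes at $1$. Hence $\theta_k>1/2$. Moreover $\theta_k=1$ if $k$ is odd (take $x=0$) or $k=2$ (take $x=1/2$).

\begin{theorem}\label{th:cover}
For fixed $k\geq2$, as $n\to\infty$,
$$\frac{W_n}{M_k(n)}\leq d_k(n)\leq\left(\frac1{\theta_k}+o(1)\right)\frac{W_n}{M_k(n)}.$$
\end{theorem}

The first inequality is the count of subsets of size $\lfloor n/2\rfloor$. For the second, we must remove the overlaps between random orders. We divide the useful patterns of an order into a bounded number of slices, and we give each order a colour. We arrange that slices of different colours through the same set move disjoint sets of letters, so that Lemma \ref{lem:order} applies. This requires that the letters allowed to move can be read from the set itself, while the set still looks uniformly random (Sections \ref{sec:code} and \ref{sec:scheme}). We then select slices (Section \ref{sec:select}) and reassemble them into orders (Section \ref{sec:glue}).

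\subsection{Reduction to almost coverings}

An \emph{anchored order} on $E$ is a linear order on $E\cup\{*\}$. It \emph{covers} $X\subset E$ if $X\cup\{*\}$ is a pattern. New letters can be added to all covered sets by placing them next to $*$, or to none by placing them last.

\begin{proposition}\label{prop:almost}
For every $\eps_0>0$ and all large $n$, there is a random family of anchored orders on $n$ letters, of expected size at most $(1+\eps_0)W_n/(\theta_kM_k(n))$, which leaves on average at most $\eps_02^n$ sets uncovered.
\end{proposition}

This implies Theorem \ref{th:cover} by a recursion known from covering codes \cite{CEK,KSV}. Let $d^*(n)\geq d_k(n)$ be the least number of anchored orders covering all sets. Write $n=n'+n''$ with $n''=\lceil\delta_0n\rceil$ and $\delta_0$ small. Apply the proposition to $n'$ letters and extend each order in all $2^{n''}$ ways. For each uncovered set, extend an optimal covering of the other $n''$ letters. Recall that $W_n/M_k(n)$ is asymptotic to a constant times $2^nn^{1/2-k}$. So $G(n)=d^*(n)\theta_kM_k(n)/W_n$ satisfies, for large $n$,
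$$G(n)\leq(1+2\eps_0)(1-\delta_0)^{1/2-k}+2\eps_0\delta_0^{1/2-k}\,G(\lceil\delta_0n\rceil).$$
For small $\eps_0$ this shows that $G$ is bounded. Letting $\eps_0\to0$ and then $\delta_0\to0$ gives $\limsup G\leq1$.

\subsection{Cells and slices}

We now prove Proposition \ref{prop:almost}. Choose constants
$$R,\quad Q,\quad U,\quad 1/\delta,\quad H,\quad K$$
in this order, each large in terms of $k$ and the previous ones, with $R$ dividing $K$. Then let $n\to\infty$. Put $\eps=1/R$ and $\eta=\eps^4$. Constants in $O(\cdot)$ depend only on $k$. The letter $C$ denotes constants that may depend on $k,R,Q,U,\delta,H$, \emph{but not on $K$}. Terms $o(1)$ refer to $n\to\infty$ with all constants fixed.

Divide $[0,1]$ into $K$ equal periods. Period $j$ consists of \emph{gap} $j$, of length $\eps/K$, followed by \emph{segment} $j$. Group the periods into $R$ equal \emph{districts} of consecutive periods. The \emph{in-anchor} is the left end of a period containing a maximizer in the definition of $\theta_k$. The \emph{out-anchor} is the point $1$. An \emph{arrangement} assigns each letter to a gap, a segment or an anchor, and orders the letters of each segment into a word. It defines an anchored order, with $*$ at the in-anchor.

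A \emph{cell} $c=(j_1<\cdots<j_k)$ is a product of $k$ closed segments, called \emph{active}, subject to three conditions:
\begin{itemize}
\item the segments lie in distinct districts;
\item the in-anchor belongs to $A(t)$ for $t$ in the interior of $c$;
\item $|A(t)|=1/2$ for some $t\in c$.
\end{itemize}
Cut the word of each active segment at some place. The letters to the left of an odd number of cuts form a \emph{state} of the arrangement in $c$. All states are covered by the anchored order. A state takes a prefix of the $i$th active word if $s_i=1$, and a suffix if $s_i=-1$.

The \emph{level} of $c$ is $\lambda(c)=\sum_is_ij_i$. A state in $c$ contains $\lambda(c)$ gaps and $\lambda(c)-\lceil k/2\rceil$ inactive segments. Since $|\lambda(c)-K/2|\leq k$, there are at most $2k+1$ levels and $O(K^{k-1})$ cells.

Write $|A(t)|=1/2+h(t)/\sqrt n$. Let $T$ be the set of $t$ interior to some cell $c(t)$ with $|h(t)|\leq R$. For large $n$,
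\begin{equation}\label{eq:section}
\nu_s(T)\geq(1-O(\eps))\,\theta_k\mu_k\qquad(|s|\leq R/\sqrt n).
\end{equation}
Indeed, each $t_i$ has density at most $1$ under $\nu_s$. So the gaps remove mass $O(\eps)$, and rounding the anchor removes $O(1/K)$. Two thresholds lie in the same district on a set of mass $O(\eps)$, which is empty if $k=2$. Finally, the mass of the section with a given point in $A(t)$ is continuous in $s$. It follows that $1/\sqrt n\leq|T|\leq2R/\sqrt n$, and that each $t_i$ has density $O(1)$ when $t$ is uniform on $T$.

Put $\Delta=Q^{-2/3}$ and divide each segment into $J=\lceil(1-\eps)\sqrt n/(K\Delta)\rceil$ equal parts. Let $\tau_i\in\{0,\ldots,J-1\}$ be the part containing $t_i$. The \emph{slice} of $t\in T$ is
$$y=\sum_is_i\tau_i-y_c,$$
where the integer $y_c$ is chosen so that $|h(t)-y\Delta|\leq(k+2)\Delta$ on $c\cap T$. Thus $|y|\leq w:=\lceil R/\Delta\rceil+k+2$. The slice of a state is given by the same formula, with $\tau_i=\lfloor Jx/(n_j+1)\rfloor$ when the active word has $n_j$ letters and is cut after $x$ of them.

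To \emph{spread} an arrangement is to give the letters of each segment, in order, the sorted values of independent uniform points of that segment. Every $t\in T$ then defines a state. If no gap is empty, a state determines its cell and its cuts. In that case, for $t$ uniform on $T$, a given state in $c$ has probability at most
\begin{equation}\label{eq:atom}
|T|^{-1}\prod_{j\in c}\big(K(n_j+1)\big)^{-1}.
\end{equation}

\subsection{Writing messages into an order}\label{sec:code}

The next lemma attaches a message $a_j$ to each segment. A state reveals the active messages $a_c=(a_j)_{j\in c}$, and almost nothing about the others.

\begin{lemma}\label{lem:code}
Let $Z$ have $m$ letters, with $\delta n/2\leq m\leq\delta n$, and let $\M$ be a set of size at most $e^{Cn/K}$. There is a random \emph{code} consisting of
\begin{itemize}
\item a map $\dec$ from subsets of $Z$ to pairs $(c,\alpha)$, with $c$ a cell and $\alpha\in\M^k$;
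\item for each $a\in\M^K$, a law $\mathbf P_a$ on arrangements of $Z$ with no empty gap and at most $m/K$ letters per segment;
\item for $t\in T$ and $\alpha\in\M^k$, a measure $\kappa_{t,\alpha}$ of mass at most $1$ on $\dec^{-1}(c(t),\alpha)$.
\end{itemize}
It has the following properties.
\begin{itemize}
\item[(i)] Fix $a$ and $t$, and let $\mathcal L$ be the law of the state at $t$ of a spread arrangement drawn from $\mathbf P_a$. Then $\E\|\mathcal L-\kappa_{t,a_{c(t)}}\|=O(\eta)$.
\item[(ii)] The average of $\kappa_{t,\alpha}$ over uniform $(t,\alpha)$ gives each set mass $O(\eta^{-1}\delta^{-1/2}2^{-m})$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $L=\lfloor(1-\eps)m/(2K)\rfloor$ and $\ell=\lfloor\eps m/(2K)\rfloor$. Define a law $\mathbf P$ as follows. Draw the number of letters at the in-anchor uniformly among the integers within $\sqrt m$ of $m/4$. Then draw uniformly such an arrangement with $\ell$ letters in each gap and $L$ in each segment. Each anchor gets at least $m/5$ letters.

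The \emph{grid} of an arrangement in $c$ is $\Gamma=(c;S_1,\ldots,S_k;F)$. Here the $S_i$ are the active words, and $F$ is the set of other letters belonging to the states in $c$. Let $p(\Gamma)$ be the probability under $\mathbf P$ that the grid in $c$ is $\Gamma$. We consider only grids with $p(\Gamma)>0$. Put
$$\rho=(4^k/m)^L,\qquad\Lambda=\eta\,2^mm^{1/2-k},\qquad r(\Gamma)=\frac{(\rho|\M|)^k}{\Lambda\,p(\Gamma)}.$$
We have $1/p(\Gamma)=(2\sqrt m+O(1))\binom m{|F|}(m-|F|)_{kL}$ and $|F|=m/2+O(L)$. Since $K$ is large, this gives
\begin{equation}\label{eq:ratio}
(4^k/3)^{kL}|\M|^k\leq r(\Gamma)\leq e^{CL}.
\end{equation}
Within a level, $|F|$ varies by at most $2\sqrt m$, so $r(\Gamma)$ varies by a factor $e^{o(m)}$. For each level $\lambda$, choose a prime $p_\lambda$ between the least value of $r$ on that level and half of it.

Now make the following independent choices.
\begin{itemize}
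\item \emph{List} each triple (word of length $L$, segment, message) with probability $\rho$.
\item For each level $\lambda$, give each letter $x$ a uniform value $\chi_\lambda(x)\in\Z_{p_\lambda}$, and each triple a uniform value $\psi_\lambda\in\Z_{p_\lambda}$.
\item For each pair $(\Gamma,\alpha)$ of level $\lambda$, toss a coin with success probability $p_\lambda/r(\Gamma)\geq e^{-o(m)}$.
\end{itemize}
Let $F^+$ be $F$ together with the letters of the $S_i$ with $s_i=-1$. \emph{Accept} $(\Gamma,\alpha)$ if its triples $(S_i,j_i,\alpha_i)$ are listed, its coin succeeds, and the linear form
$$\sum_{x\in F^+}\chi_\lambda(x)+\sum_is_i\,\psi_\lambda(S_i,j_i,\alpha_i)$$
vanishes. This has probability $\rho^k/r(\Gamma)=\Lambda p(\Gamma)/|\M|^k$. Distinct pairs have non-proportional forms, so the forms are pairwise independent.

Accept an arrangement $\omega$ for $a$ if its $K$ triples are listed and, in every cell $c$, its grid is accepted with $a_c$. Give $\omega$ the weight $\mathbf P(\omega)\one_{\omega\text{ accepted}}/\Pr(\omega\text{ accepted})$. Normalizing the weights defines $\mathbf P_a$; if they all vanish, take $\mathbf P_a=\mathbf P$.

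\smallskip
\emph{The law of one grid.} Fix $a$, $c$ and a grid $\Gamma$ in $c$, and condition on $(\Gamma,a_c)$ being accepted. The total weight of the arrangements with grid $\Gamma$ has mean $|\M|^k/\Lambda$. We claim that its relative variance is $o(1)$.

Let $\omega,\omega'$ be independent with law $\mathbf P$ given $\Gamma$. Partition the letters of $\omega$ into blocks: $Z_0$ is the in-anchor, $Z_1$ is gap $1$, $Z_j$ is segment $j-1$ together with gap $j$, and $Z_{K+1}$ is segment $K$ together with the out-anchor. Do the same for $\omega'$. Both partitions refine $\{F^+,Z\setminus F^+\}$. Let $b+2$ be the number of parts of their finest common coarsening. Let $b'$ be the number of inactive segments on which $\omega$ and $\omega'$ have the same word.

Consider a linear combination of the forms of $\omega$ at level $\lambda$. The coefficient of $\chi_\lambda$ has a constant value $z_j$ on $Z_j$, and
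$$z_{K+1}=0,\qquad z_1+\cdots+z_K=\lambda z_0.$$
The coefficient of $\psi_\lambda$ at segment $j$ is $z_j-z_{j+1}$, so the combination is determined by its $\chi_\lambda$ part. Hence the spans of the forms of $\omega$ and $\omega'$ at level $\lambda$ meet in dimension at most $b+1$. If $\lambda\neq\lambda(c)$, the dimension is at most $b$, because the indicator of $F^+$ violates the second equation. Also, a common grid in another cell forces $b\geq1$. By (\ref{eq:ratio}), the conditional probability that $\omega$ and $\omega'$ are both accepted is therefore at most
$$\rho^{-b'}e^{CLb}$$
times the product of their conditional probabilities.

Fix $\omega'$ and the words of $\omega$. The remaining letters of $\omega$ are distributed uniformly, separately inside and outside $F$. Each side has at least $m/5$ of them, and each block receives at least $\ell$. A multinomial coefficient with total $x$ and $i+1$ parts of size at least $\ell$ is at least $(x)_{i\ell}/\ell!^{\,i}\geq(x/(e\ell))^{i\ell}$. So a given way of grouping the blocks of both arrangements into $i+2$ common parts occurs with probability at most $(7/K)^{i\ell}$. The number of groupings depends only on $K$. Since $\ell\geq\eps L/2$ and $C$ does not depend on $K$, the conditional mean of $e^{CLb}$ is $1+o(1)$ for large $K$.

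Any $i$ given inactive words of $\omega$ agree with those of $\omega'$ with probability at most $(14/m)^{iL}$. Thus $\E\rho^{-b'}\leq(1+(14/4^k)^L)^K=1+o(1)$, and the claim follows.

The same estimate on shared words applies to two independent grids in $c$. With pairwise independence of the forms and $|\M|^k/\Lambda=o(1)$, it shows that the number of grids in $c$ accepted with $a_c$ has mean $\Lambda/|\M|^k$ and relative variance $o(1)$. So the law of the grid under $\mathbf P_a$ is within $o(1)$, in expected $L^1$ norm, of the measure giving mass $|\M|^k/\Lambda$ to each accepted grid.

\smallskip
\emph{Decoding.} Call $z\subset Z$ \emph{clear} if it is a state of exactly one accepted pair $(\Gamma,\alpha)$. In that case put $\dec(z)=(c,\alpha)$, where $c$ is the cell of $\Gamma$. Define $\dec$ arbitrarily elsewhere. To define $\kappa_{t,\alpha}$, give mass $|\M|^k/\Lambda$ to each grid in $c(t)$ accepted with $\alpha$, spread it, and take the state at $t$. Keep only clear states, and scale the measure down if its mass exceeds $1$.

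By (\ref{eq:atom}), the average in (ii) gives each set mass at most $\Lambda^{-1}\sqrt n\,(4/m)^k$. This proves (ii).

For (i), it remains to bound the mass of states that are not clear. We may assume $\delta\leq R^{-2}$. By Chebyshev's inequality, the state $z$ of a spread grid then satisfies $||z|-m/2|\leq3\sqrt m$ with probability $1-O(1/K)$. Fix such a $z$, and condition on its own pair being accepted.

Pairs sharing no triple with it are unaffected by the conditioning. A grid has at most $(L+1)^{k-1}$ states of a given size. By symmetry, the expected number of such pairs that are accepted and have $z$ as a state is at most
$$O(K^{k-1})\,\Lambda\,(L+1)^{k-1}\Big/\binom m{|z|}=O(\eta).$$
Any other pair with state $z$ is determined by its cell, its cuts and at most $k-1$ new triples. By (\ref{eq:ratio}), the expected number of these that are accepted is at most
$$\big(2K(L+1)\big)^k\,\frac{(4^{kL}|\M|)^{k-1}}{\min r}\leq(2m)^k(3/4)^{kL}=o(1).$$
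This proves (i).
\end{proof}

\subsection{Orders whose moving letters are visible}\label{sec:scheme}

Put $\Sigma=\Z_Q^U$. Its elements are \emph{symbols}, and its $U$ coordinates are \emph{labels}. Let
$$\gamma=Q^{-(2w+1)},\qquad B=\lfloor\gamma K/(4k)\rfloor,\qquad D=\lceil\delta^{-2/3}\rceil.$$
Take $n_1=NB$ \emph{main letters}, divided into $N$ \emph{groups} of size $B$. For each \emph{colour} $r\in\{1,\ldots,R\}$, take $D$ further sets of $m=\lfloor\delta n_1\rfloor$ letters, called \emph{controls}. The total is $n=n_1+RDm$, and $n_1\geq(1-\eps)n$ since $\delta$ is small.

Apply Lemma \ref{lem:psm} with $\mathcal I=\Z_2\times\Z_{2k+1}$. A message for segment $j$ has one component in $\M_0$ for each group and each set of $k$ districts that includes the district of $j$. So messages range over a set $\M$ of size at most $e^{Cn/K}$. For a cell $c$ and $\alpha\in\M^k$, applying $\out$ to the components attached to the districts of $c$ gives $\out(c,\alpha)\in\Sigma^N$.

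Give the controls independent codes from Lemma \ref{lem:code}. For a set $X$ of letters, define
$$\sigma(X)=\sum_{\text{controls }Z}\out(\dec(X\cap Z))\in\Sigma^N.$$
Thus $X$ shows a symbol for each group. We now draw a random arrangement of colour $r$ in three steps.

\smallskip
\emph{Step 1.} Draw distinct labels $\mathbf u=(u_y)_{|y|\leq w}$ uniformly, and draw one control $Z$ of colour $r$ uniformly. Send each letter of the other controls to one of the anchors by a fair coin. Let $\sigma'$ be the contribution of these other controls to $\sigma(X)$. It is the same for all states.

\smallskip
\emph{Step 2.} Call a value in $\Z_Q$ \emph{allowed} if it is not in $\{1,\ldots,R\}\setminus\{r\}$. There are $Q'=Q-R+1$ allowed values. Call a symbol $\sigma$ \emph{free} if all $\sigma(u_y)$ are allowed, and \emph{frozen} otherwise. The proportion of free symbols is $\phi=(Q'/Q)^{2w+1}\geq1-\eps$. The set $\Sigma_*$ of symbols with $\sigma(u_y)=r$ for all $y$ has proportion $\gamma$. Put
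$$p_0=\frac{2k(1-\eps)}{K+2k},\qquad p_1=1-(1-p_0)^B\leq\frac\gamma2,\qquad\zeta=\frac{\phi\,p_0K}{2k}\in[1/2,1].$$
On frozen symbols let $f=1$ and $g=0$. On free symbols let
$$f(\sigma)=\frac{1-p_1\phi\,\one_{\Sigma_*}(\sigma)/\gamma}{1-p_1},\qquad g(\sigma)=-\frac{2\zeta\Delta}\phi\sum_{|y|\leq w}y\left(Q'\one_{\sigma(u_y)=r}-1\right).$$
Under the uniform law on $\Sigma$, the function $f\geq1/2$ has mean $1$, and $g$ has mean $0$.

Treat the groups independently. Each draws a symbol $\sigma^0$ with density $f$, and a symbol $\sigma^1$ uniform on $\Sigma_*$. If $\sigma^0$ is frozen, the group is called frozen, and its letters go to the anchors by fair coins. Otherwise each letter acts independently as follows.
\begin{itemize}
\item With probability $\eps$ it is \emph{ballast}. It then goes to the in-anchor with probability
$$\frac12\left(1+\frac{g(\sigma^0)}{\eps(1-p_0)^{B-1}f(\sigma^0)\sqrt n}\right),$$
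and otherwise to the out-anchor.
\item With probability $1-\eps$ it takes a uniform position in the disjoint union of $[0,1]$ and two intervals $I_+,I_-$ of length $k/K$. Letters in $I_+$ go to the in-anchor, and letters in $I_-$ go to the out-anchor.
\end{itemize}

For a cell $c$, let $1/2-e_+$ be the length of $A(t)$ outside the active segments, and put $e_-=k(1-\eps)/K-e_+$. Both numbers lie in $[0,k/K]$ and depend only on $\lambda(c)$. \emph{Mark} the active segments and the initial parts of $I_\pm$ of lengths $k/K-e_\pm$. A letter of a non-frozen group is then marked with probability $p_0$.

Give a letter the sign $+1$ if it belongs to the state at $t\in c$, and $-1$ otherwise. By the choice of $e_\pm$, a marked letter has mean sign $h(t)K/(k\sqrt n)$, and an unmarked letter that is not ballast has mean sign $0$.

In the cell $c$, a group \emph{displays} $\sigma^1$ if it has a marked letter, and $\sigma^0$ otherwise. Let $\sigma_c\in\Sigma^N$ be the vector of displayed symbols. By the choice of $f$, it is exactly uniform, whatever $\mathbf u$ is.

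\smallskip
\emph{Step 3.} Fix a group and a set of $k$ districts. The input of segment $j$ consists of $j$ modulo $2k+1$ and one bit telling whether the group has a letter in that segment. For a cell with these districts, the $k$ inputs determine the level. Once $\sigma^0$, $\sigma^1$, $\sigma'$ and the positions in $I_\pm$ are fixed, the component of $\sigma_c-\sigma'$ for this group is therefore a function of the $k$ inputs.

Apply Lemma \ref{lem:psm} to this function, independently for all groups and sets of districts. This gives $a\in\M^K$. Given Steps 1 and 2, for each cell $c$,
\begin{equation}\label{eq:private}
a_c\mbox{ is uniform on }\{\alpha\ ;\ \out(c,\alpha)=\sigma_c-\sigma'\}.
\end{equation}
Indeed, for any other set of districts, $a_c$ contains only a proper subtuple. Arrange $Z$ according to $\mathbf P_a$. In each segment, interleave its word uniformly with the word of the main letters.

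\smallskip
The resulting \emph{scheme} $\omega$ records the arrangement, $r$, $Z$, $\mathbf u$, the frozen groups and the vectors $\sigma_c$. It is \emph{regular} if every segment has between $(1-5\eps)n/K$ and $2n/K$ letters. This has probability $1-o(1)$. For regular $\omega$, let $V(\omega,c,y)$ be the set of states $X$ in cell $c$ and slice $y$ with $\sigma(X)=\sigma_c$. For other $\omega$, let it be empty. Counting cuts gives
\begin{equation}\label{eq:size}
\sum_c\sum_{|y|\leq w}|V(\omega,c,y)|=O(Rn^{k-1/2}).
\end{equation}

\begin{lemma}\label{lem:uniform}
Given the codes, let $p_r(u,X)$ be the probability that a scheme of colour $r$ has $X\in V(\omega,c,y)$ and $u_y=u$ for some $c,y$. With probability $1-O(\eps^2)$ over the codes and a uniform pair $(u,X)$,
$$p_r(u,X)\geq(1-O(\eps))\frac{\theta_kM_k(n)}{U\,W_n}.$$
\end{lemma}

\begin{proof}
Draw and spread a scheme, and draw $t$ uniformly in $T$. Let $c$, $y$, $h$ be the cell, the slice and the value $h(t)$. Put $u=u_y$, and let $X$ be the state at $t$, with main part $X_1$. Let $\mathcal B_h$ be the law under which the main letters have independent signs of mean $2\zeta h/\sqrt n$.

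\smallskip
\emph{The main letters.} Fix $t$ and $\mathbf u$. Given the two symbols of a group and its set of marked letters, the signs $x_1,\ldots,x_B$ are independent, with means of order $n^{-1/2}$. So the displayed symbol and the signs have joint density
$$1+n^{-1/2}\,b_{\mathbf u}(\sigma)\sum_ix_i+o(n^{-1/2})$$
with respect to the uniform law, where
$$b_{\mathbf u}=2\zeta h\,\one_{\Sigma_*}/\gamma+g.$$
The first term comes from letter $i$ being marked. The second comes from letter $i$ being ballast in a group with no marked letter. Ballast in a group with a marked letter contributes nothing, since $g$ has mean $0$.

For uniform $\sigma$, we have $\E b_{\mathbf u}=2\zeta h$ and
$$\E[b_{\mathbf u}\mid\sigma(u)]=2\zeta(h-y\Delta)\,Q\,\one_{\sigma(u)=r}+2\zeta y\Delta\,\frac Q{Q'}\,\one_{\sigma(u)\text{ allowed}}.$$
This conditional mean has variance $v=O(\Delta^2Q+R^3/Q)$, which tends to $0$ as $Q\to\infty$.

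Now fix only $t$ and $u$. Let $\mathbf u,\mathbf u'$ be independent choices of the labels with $u_y=u'_y=u$. Multiplying over the groups, the squared $L^2$ distance between the densities of $(\sigma_c,X_1)$ and of $\mathrm{Unif}\otimes\mathcal B_h$ equals
$$\E_{\mathbf u,\mathbf u'}\exp\left(\frac{n_1}n\,\E_\sigma[b_{\mathbf u}b_{\mathbf u'}]\right)-\exp\left(\frac{n_1}n(2\zeta h)^2\right)+o(1).$$
If $\mathbf u$ and $\mathbf u'$ share only $u$, then $\E_\sigma[b_{\mathbf u}b_{\mathbf u'}]=(2\zeta h)^2+v$. The other case has probability $O(w^2/U)$, and $|b_{\mathbf u}|$ is bounded in terms of $k,R,Q$. Choosing $Q$ and then $U$ large, we get
\begin{equation}\label{eq:main}
\|\mathrm{Law}(\sigma_c,X_1\mid t,u)-\mathrm{Unif}\otimes\mathcal B_h\|\leq\eta.
\end{equation}

\smallskip
\emph{The controls.} We make three replacements, each with expected $L^1$ error $O(\eta)$. First replace the law of $X\cap Z$ by $\kappa_{t,a_c}$. Lemma \ref{lem:code}(i) applies because $a$ is independent of the code of $Z$. By (\ref{eq:private}), the set $X\cap Z$ now depends on $\mathbf u$ and Step 2 only through $\sigma_c$. Second, make the replacement (\ref{eq:main}). Then $a_c$ is uniform and independent of $t$, $u$, $X_1$ and the other controls. Third, replace $\mathcal B_h$ by $\mathcal B_{y\Delta}$, at cost $O(\Delta)$.

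Given $y$, the controls are now independent of $(u,X_1)$. Their density is
$$\frac1D\sum_{Z\text{ of colour }r}\varphi_{Z,y}(X\cap Z),$$
where each $\varphi_{Z,y}$ has mean at most $1$. By Lemma \ref{lem:code}(ii), $\varphi_{Z,y}=O(\eta^{-1}\delta^{-1/2}/\Pr(y))$. The summands are independent under the uniform law. So, on average over $y$, this density differs from its mean by
$$O\left(\big(w\eta^{-1}\delta^{-1/2}/D\big)^{1/2}\right)\leq\eta$$
in $L^1$, for small $\delta$. The total mass lost in the replacements is $O(\eta)$ on average.

Restore $\mathcal B_h$, and let $\Pi$ be the product of the uniform law on the controls and $\E_t\mathcal B_{h(t)}$. We have shown that $\E\|\mathrm{Law}(u,X)-\mathrm{Unif}\otimes\Pi\|=O(\eta)$.

\smallskip
\emph{Membership in $V$.} By Lemma \ref{lem:code}(i), $\sigma(X)=\sigma_c$ with probability $1-O(\eta)$. The slice of $X$ also equals $y$ with probability at least $1-\eta$. Indeed, for a regular scheme, the quantity $Jx/(n_j+1)$ that defines $\tau_i$ differs from $J$ times the relative position of $t_i$ by $O(\Delta^{-1}K^{-1/2})$ in mean. This tends to $0$ as $K\to\infty$, and $t_i$ has bounded density. Hence $X\in V(\omega,c,y)$ with probability $1-O(\eta)$.

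\smallskip
\emph{Conclusion.} All but a proportion $O(\eps^2)$ of the sets $X$ have $||X_1|-n_1/2|\leq R\sqrt n/8$. For these, (\ref{eq:section}) and Chebyshev's inequality for the beta distribution give
\begin{align*}
|T|\,\Pi(X)&\geq(1-O(\eps))\,\theta_k\mu_k2^{n_1-n}\int_{|s|\leq R/\sqrt n}(\tfrac12+\zeta s)^{|X_1|}(\tfrac12-\zeta s)^{n_1-|X_1|}\,ds\\
&\geq\frac{(1-O(\eps))\,\theta_k\mu_k2^{n_1-n}}{(n_1+1)\binom{n_1}{|X_1|}}\ \geq\ (1-O(\eps))\frac{\theta_k\mu_k}{nW_n}.
\end{align*}
In particular $\Pi(X)$ is at least a constant times $\eps2^{-n}$. Recall that $\eta=\eps^4$. By Markov's inequality, for all but an expected proportion $O(\eps^2)$ of the pairs $(u,X)$, the experiment produces $(u,X)$ with $X\in V(\omega,c,y)$ with probability at least $(1-\eps)\Pi(X)/U$. By (\ref{eq:atom}), this probability is at most $p_r(u,X)|T|^{-1}((1-5\eps)n)^{-k}$. The lemma follows.
\end{proof}

\subsection{Covering by slices}\label{sec:select}

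\begin{lemma}\label{lem:slices}
There are $q>0$, depending only on $R$ and $U$, and a random finite family $\mathcal P$ of schemes with
$$q\,\E|\mathcal P|\leq(1+O(\eps))\frac{W_n}{\theta_kM_k(n)},$$
such that the following holds. Given the codes and $\mathcal P$, there is a random set $\mathcal S$ of triples $(\omega,c,y)$ with $\omega\in\mathcal P$, containing each triple with probability at most $q$. On average over all choices, the sets $V(\omega,c,y)$ with $(\omega,c,y)\in\mathcal S$ miss a proportion $O(\eps)$ of all sets.
\end{lemma}

\begin{proof}
Call two schemes of colour $r$ equivalent if they have the same $\sigma'$ and differ only in the anchors chosen by the letters of frozen groups and of controls of other colours. Equivalent schemes have the same probability. Distinct equivalent schemes have no common state.

Write the lower bound of Lemma \ref{lem:uniform} as $1/(U\Theta)$. For each colour, and each class whose members have probability $p$, put into $\mathcal P$ an independent Poisson number of copies of the whole class, with mean $R^4U\Theta p$. Then $\E|\mathcal P|=R^5U\Theta$.

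Draw a uniform label $u$. For each copy of a class, each cell $c$ and each $y$ with $u_y=u$, form a bundle whose pieces are the sets $V(\omega,c,y)$ with $\omega$ in that copy. The number of bundles of colour $r$ containing $X$ is Poisson with mean $R^4U\Theta p_r(u,X)$. Call $X$ \emph{good} if this number is at least $(1-\eps)R^4$ for every colour. By Lemma \ref{lem:uniform} and Chebyshev's inequality, the expected proportion of sets that are not good is $O(\eps)$.

We claim that a piece of colour $r$ which meets a bundle of colour $r'\neq r$ is contained in it. Let $X$ be a common point and let $X'$ be another point of the piece. Then $\sigma(X')=\sigma(X)$. Moreover $X$ and $X'$ differ only on a control of colour $r$ and on groups whose symbol in $\sigma(X)$ has value $r$ at $u$. In the scheme of colour $r'$ that produces $X$, such a group cannot display $\sigma^1$, whose value at $u$ is $r'$. So it displays $\sigma^0$ and is frozen. Moving the letters on which $X$ and $X'$ differ to the opposite anchor therefore gives an equivalent scheme, which produces $X'$ in the same cell and slice. This proves the claim.

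So every piece through a good set lies in at least $(R-1)(1-\eps)R^4$ bundles. Apply Lemma \ref{lem:order}. A triple takes part only if $u=u_y$, so we may take $1/q=U(R-1)(1-\eps)R^4$.
\end{proof}

\subsection{From slices to orders}\label{sec:glue}

Lemma \ref{lem:slices} selects slices separately, but an order comes with all its slices. We add a few letters and apply Lemma \ref{lem:glue} twice, first to join the slices of a cell and then to join the cells.

Put $b=\lfloor\eps n/H\rfloor$ and $P=\lceil HJ/\eps\rceil$, so that $P\leq C\sqrt b/K$. Consider arrangements of $b$ letters with empty gaps and $P-1$ letters in each segment. The states of such an arrangement in a cell form a \emph{box}, whose points are indexed by the cuts $x\in\{0,\ldots,P-1\}^k$.

\begin{lemma}\label{lem:boxes}
There are a family $\mathcal Q$ of such arrangements and a number $q_1\geq n^{-3}$ with $q_1|\mathcal Q|\leq(1+\eps/H)2^b/P^k$, together with jointly random subfamilies $\mathcal Q_c$, one for each cell, such that:
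\begin{itemize}
\item each member of $\mathcal Q$ belongs to $\mathcal Q_c$ with probability at most $q_1$;
\item the family of indexed boxes formed in $c$ by the members of $\mathcal Q_c$ does not depend on $c$, and it misses at most $2^b\eps/H$ sets.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K_1=\lceil\sqrt K\rceil$. A \emph{system} is a sequence of $K+K_1$ disjoint words of length $P-1$. It uses $s\leq C\sqrt b$ letters. Let $\mathcal E$ be the set of integers $e$ with $0\leq e-\lambda+\lceil k/2\rceil\leq K_1$ for every level $\lambda$. Then $|\mathcal E|\geq K_1+1-2k$.

A system and an element $e\in\mathcal E$ define a bundle. Its sets take a prefix or a suffix of each of the first $k$ words, according to $s_i$. They contain the next $e$ words, avoid the other words, and are arbitrary on the unused letters. Fixing the unused letters divides the bundle into boxes, which are its pieces.

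Call $X$ \emph{typical} if $||X|-b/2|\leq K^{1/4}\sqrt b$. A proportion $O(K^{-1/2})$ of the sets are not typical. Each of the $P^k$ choices of cuts requires $i$ letters of the system to lie in $X$ and $i'=s-i$ to lie outside, with $|i-i'|\leq C\sqrt{b/K}$. For typical $X$ and a uniform system, this has probability
$$\frac{(|X|)_i\,(b-|X|)_{i'}}{(b)_s}=2^{-s}\exp\left((i-i')\Big(\frac{2|X|}b-1\Big)-\frac{(i-i')^2}{2b}+o(1)\right),$$
which is at least $(1-CK^{-1/4})2^{-s}$. Given this event, the system meets a fixed set of $kP$ letters with probability at most $3kPs/b\leq C/K$.

Draw $\lceil n^22^s/P^k\rceil$ independent uniform systems and add all reorderings of their words. Let $S$ be the total number of systems, and put
$$1/q_1=(1-K^{-1/5})\,S\,|\mathcal E|\,P^k2^{-s}.$$
This is of order $n^2$, and each draw contributes a bounded number of bundles. By Chernoff's inequality and a union bound over at most $4^b$ cases, we can fix the draws with the following property. For every typical $X$ and every set of $kP$ letters, at least $1/q_1$ bundles contain $X$ and have a system avoiding those letters. Hence every box through a typical set is heavy. Lemma \ref{lem:order} selects boxes, each with probability at most $q_1$, that cover all typical sets.

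Form $\mathcal Q$ as follows. Take one of the $S$ systems and an integer $0\leq\iota\leq K_1$. Put the first $K$ words in the segments, the next $\iota$ at the in-anchor and the others at the out-anchor. Send the unused letters to the anchors in all possible ways. Then $|\mathcal Q|=S(K_1+1)2^{b-s}$, which gives the bound on $q_1|\mathcal Q|$.

For each $c$ and $e$, a fixed reordering of the words, with $\iota=e-\lambda(c)+\lceil k/2\rceil$, realizes each box as the box in $c$ of a member of $\mathcal Q$. For fixed $c$ this map is injective. Let $\mathcal Q_c$ be the image of the selected boxes.
\end{proof}

Add $H$ \emph{banks} of $b$ new letters each, and apply Lemma \ref{lem:boxes} independently to each bank. An \emph{assembly} consists of a scheme $\omega\in\mathcal P$, a member of $\mathcal Q$ for each bank, a distinguished bank $\beta$, and an \emph{offset} in $\{0,\ldots,P-1\}$ for each bank and each segment.

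An assembly defines an arrangement of all the letters. For a bank word with offset $o$, put its first $o$ letters at the start of its segment and the others at the end. There is one exception. If $\omega$ is regular, the word belongs to bank $\beta$ and $o\leq P-J$, insert its letters number $o+1,\ldots,o+J-1$ at the $J-1$ places of the segment where $\tau$ increases. Each state of $\omega$ thus extends to a state of the assembly. The extension cuts these exceptional words at $o+\tau_i$, and the other active bank words at $o$.

\smallskip
\emph{Joining the slices.} Condition on the codes and on $\mathcal P$. A point of a product of $H$ boxes has a \emph{key} in $\Z_P^H$, whose coordinates are the sums $\sum_is_ix_i$ of the $H$ banks. Keys are equidistributed in each product. Take an independent copy $\mathcal S_z$ of $\mathcal S$ for each key $z$.

For each $\omega$ and $c$, apply Lemma \ref{lem:glue}, with error $\eps^2$, to the events $\{(\omega,c,y)\in\mathcal S_z\}$ and the tuple
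$$\xi_y=z_0+(y+y_c)\,\mathbf e_\beta,\qquad|y|\leq w.$$
Here $z_0\in\Z_P^H$ and $\beta$ are uniform, and $\mathbf e_\beta$ is a basis vector. Each $\xi_y$ is uniform. The conditional probabilities are at most $1/H$, which suffices because $w$ and $q$ were fixed before $H$. We obtain a random set $\mathcal F_{\omega,c}$ of pairs $(z_0,\beta)$, each present with probability at most $q/H$.

Now select assemblies for the cell $c$. Take every choice of $\omega\in\mathcal P$, of members of $\mathcal Q_c$ for the banks, of $(z_0,\beta)\in\mathcal F_{\omega,c}$, and of offsets for the active segments with key $z_0$. Complete each choice with uniform offsets for the other segments. A given assembly is selected for $c$ with probability at most
$$q_2=\frac{q\,q_1^H}{H\,P^{(K-k)H}}.$$
The number of assemblies times $q_2$ is $q|\mathcal P|(q_1|\mathcal Q|P^k)^H\leq(1+O(\eps))\,q|\mathcal P|\,2^{bH}$.

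Let $Y$ be a point of a product of selected boxes, with key $z$ and all cuts in $[J,P-J]$. Suppose that $X\in V(\omega,c,y)$, and that some $(z_0,\beta)\in\mathcal F_{\omega,c}$ has $\xi_y=z$. Take as offsets the cuts of $Y$, lowered by the $\tau_i$ of $X$ in bank $\beta$. Their key is $z_0$. So $X\cup Y$ is the extension of $X$ in an assembly selected for $c$.

The sets not obtained in this way fall into four classes, each of expected proportion $O(\eps)$:
\begin{itemize}
\item $Y$ lies in no product of selected boxes (Lemma \ref{lem:boxes});
\item some cut of $Y$ is outside $[J,P-J]$ (because $HJ/P\leq\eps$);
\item $X$ is missed by $\mathcal S_z$ (Lemma \ref{lem:slices});
\item $X$ lies in a triple of $\mathcal S_z$ with no suitable pair in $\mathcal F_{\omega,c}$ (proportion $O(\eps^2R)$, by Lemma \ref{lem:glue} and (\ref{eq:size})).
\end{itemize}

\smallskip
\emph{Joining the cells.} Add $\lceil\sqrt n\rceil$ last letters and arrange them at random. Put $\lceil\log n\rceil$ of them in each gap. Send the others to the anchors by fair coins, conditioned on each anchor receiving at least $\sqrt n/3$ letters. This arrangement has a single state $\xi_c$ in each cell, and these states are distinct.

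Each $\xi_c$ is uniform given its size. Up to the conditioning, this size is a binomial variable whose parameter and location are shifted by $o(n^{1/4})$. So $\|\mathrm{Law}(\xi_c)-\mathrm{Unif}\|=o(1)$. Given $\xi_c$, any value of another $\xi_{c'}$ has probability at most $1/\binom{\lceil\sqrt n/3\rceil}{\lceil\log n\rceil}$. This is smaller than every fixed power of $1/n$, whereas $1/q_2$ is polynomial in $n$ and the number of cells is bounded.

For each subset $z$ of the last letters, take an independent copy of the whole selection of assemblies. For each assembly, apply Lemma \ref{lem:glue}, with error $\eps^2$, to the tuple $(\xi_c)_c$ and the events that the assembly is selected for $c$ in copy $z$. Each resulting tuple is an arrangement of the last letters. Merged with the assembly, it gives an anchored order on $n'=n+bH+\lceil\sqrt n\rceil\leq(1+2\eps)n$ letters.

The expected number of these orders is at most
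$$(1+O(\eps))\,2^{n'-n}\frac{W_n}{\theta_kM_k(n)}\leq(1+O(\eps))\frac{W_{n'}}{\theta_kM_k(n')}.$$
By (\ref{eq:size}), this last step loses a further proportion $O(R(\eps^2+o(1)))=O(\eps)$ of the sets. As $N$ varies, consecutive values of $n'$ differ by a bounded amount. The intermediate sizes are reached by adding letters at the anchors in all possible ways. Since $\eps$ is arbitrary, Proposition \ref{prop:almost} and Theorem \ref{th:cover} are proved. \qed

\subsection{Proof of Theorem \ref{th:vc}}

For $k=1$, a symmetric chain decomposition \cite{BTK} gives $d_1(n)=W_n$, so Theorem \ref{th:cover} also holds with $\theta_1=1$. Put $c_n=W_n/M_k(n)$. By Stirling's formula,
$$c_n\sim\frac{2^n}{\mu_k\sqrt{\pi/2}\;n^{k-1/2}},$$
so $c_{n+1}/c_n\to2$. The upper bound follows from (\ref{eq:vc}) and $d_k(n)\geq c_n$. Since $\theta_k>1/2$, we have $d_k(n-1)\leq c_n$ for large $n$, which gives the lower bound.

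Suppose now that $k$ is odd or $k=2$. Then $d_k(n)\sim c_n$. If $N_k(d)=n$ and $VC(\A_{d,k})\neq n$, then $c_n\leq d<d_k(n)$. There are $o(c_n)$ such integers $d$, and $c_n$ grows geometrically, so the exceptions have density zero. Finally, $n=VC(\A_{d,k})$ satisfies $d_k(n)\leq d<d_k(n+1)$. Taking logarithms and using $n\sim\log_2d$ gives the approximation. \qed

\begin{thebibliography}{99}

\bibitem{CART} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{Broder} A. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{BTK} N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. \emph{Nieuw Arch. Wiskunde} 23, 1951.

\bibitem{CEK} J. Cooper, R. Ellis and A. Kahng. Asymmetric binary covering codes. \emph{J. Combin. Theory Ser. A} 100, 2002.

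\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{FI} U. Fayyad and K. Irani. Multi-interval discretization of continuous-valued attributes for classification learning. \emph{IJCAI}, 1993.

\bibitem{FKN} U. Feige, J. Kilian and M. Naor. A minimal model for secure computation. \emph{STOC}, 1994.

\bibitem{Gey} S. Gey. Vapnik-Chervonenkis dimension of axis-parallel cuts. \emph{Comm. Statist. Theory Methods} 47, 2018. arXiv:1203.0193.

\bibitem{GLM} P. Gillibert, T. Lachmann and C. M\"ullner. The VC-dimension of axis-parallel boxes on the torus. \emph{J. Complexity} 68, 2022. arXiv:2004.13861.

\bibitem{Holte} R. Holte. Very simple classification rules perform well on most commonly used datasets. \emph{Machine Learning} 11, 1993.

\bibitem{Kahn} J. Kahn. A linear programming perspective on the Frankl-R\"odl-Pippenger theorem. \emph{Random Structures Algorithms} 8, 1996.

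\bibitem{KSV} M. Krivelevich, B. Sudakov and V. Vu. Covering codes with improved density. \emph{IEEE Trans. Inform. Theory} 49, 2003.

\bibitem{LLM} J.-S. Leboeuf, F. LeBlanc and M. Marchand. Decision trees as partitioning machines to characterize their generalization properties. \emph{NeurIPS}, 2020. arXiv:2010.07374.

\bibitem{Lipski} W. Lipski. On strings containing all subsets as substrings. \emph{Discrete Math.} 21, 1978.

\bibitem{Rodl} V. R\"odl. On a packing and covering problem. \emph{European J. Combin.} 6, 1985.

\bibitem{VC} V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.

\end{thebibliography}

\end{document}
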